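# Integration of Fenchel slopes of epi-pointed functions without a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fenchel slope of a function is the distance from the origin to its Fenchel subdifferential. We prove that in dimension at most two, the closed convex hull of a lower semicontinuous epi-pointed function $f$ can be computed, up to a constant, from this slope and the closure of $\operatorname{dom} f^*$, even if $f$ is unbounded from below. In every higher dimension these data can fail to determine the hull. They do determine it among those functions whose negative part is $o(\log\|x\|)$, and this cannot be relaxed to $O(\log\|x\|)$.

**Key words** Fenchel subdifferential, slope, integration, epi-pointed function, closed convex hull.

**AMS subject classification** *Primary* 52A41, 49J52; *Secondary* 26B25.

**Abbreviated title** Fenchel slope and integration

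## 1 Introduction

The *Fenchel slope* of a proper lower semicontinuous (lsc) function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is
$$s_f(x)=\operatorname{dist}(0,\partial f(x)),$$
where $\partial f$ is the Fenchel subdifferential. It can be finite only where $f$ touches its closed convex hull $\overline{\mathrm{co}}\,f$, and that set may well be discrete. To *integrate* the slope is to recover $\overline{\mathrm{co}}\,f$ from it.

When all of $\partial f$ is given, the problem is well understood. Rockafellar's formula [14] produces $\overline{\mathrm{co}}\,f$ for strongly coercive functions [1]. Benoist and Daniilidis [2] extended this to the *epi-pointed* functions of [3], those for which $\operatorname{dom}f^*$ has nonempty interior. Infinite-dimensional versions are in [5], [6]. The theorem of [2] needs no lower bound on $f$.

When only the slope is given, the results we know of concern convex functions. Those bounded from below are determined by their slope up to a constant [4], [13], [15]; see [7] for stability. Daniilidis, Salas and Tapia-García [9] treat a large class of convex functions unbounded from below. Their additional datum is the element of least norm of
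$$D(f):=\operatorname{cl}(\operatorname{dom}f^*).$$
The nonconvex results of [8], [15] concern metric slopes, which are different quantities.

Without convexity, the slope and this one element are insufficient even on the line (see the Remark in Section 2). We therefore prescribe the whole set $D(f)$, or equivalently the recession function of $\overline{\mathrm{co}}\,f$, and ask:

($\mathcal Q$) Do $s_f$ and $D(f)$ determine $\overline{\mathrm{co}}\,f$ up to a constant, when $f$ is lsc and epi-pointed but possibly unbounded from below?

We show that the answer is affirmative exactly when $d\le2$. In these dimensions an explicit recursion, using only $s_f$ and $D(f)$, reconstructs the hull (Theorem 6). For $d\ge3$ even the subgradients of least norm, together with $D(f)$, are insufficient (Example 1). In every dimension, however, the answer is affirmative within the class of lsc epi-pointed functions satisfying
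$$\liminf_{\|x\|\to\infty}\frac{f(x)}{\log\|x\|}\ge0 \tag{1}$$
(Theorem 8). For $d\ge3$, the $0$ in (1) cannot be replaced by any negative number.

The usual arguments in the convex case follow subgradient curves. A subgradient curve of $\overline{\mathrm{co}}\,f$ may leave $\operatorname{dom}\partial f$ at once, and then the data say nothing along it. In the plane we follow instead pairs of intersecting half-lines, whose directions are subgradients of equal norm.

Section 2 defines the recursion and contains the counterexample. Section 3 proves the planar theorem, and Section 4 deals with condition (1).

## 2 Slope integration

Unless stated otherwise, $f$ is proper, lsc and epi-pointed on the Euclidean space $\mathbb R^d$. We write
$$s=s_f,\quad D=D(f),\quad \Omega=\operatorname{int}D=\operatorname{int}(\operatorname{dom}f^*),$$
$$r_0=\operatorname{dist}(0,D),\quad D_r=\{p\in D:\|p\|\le r\}.$$
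Since $D_{r_0}$ is a single point, $\operatorname{diam}D_r\to0$ as $r\downarrow r_0$. Recall that
$$p\in\partial f(x)\iff f(x)+f^*(p)=\langle p,x\rangle. \tag{2}$$
In this case $p\in D$, $f(x)=\overline{\mathrm{co}}\,f(x)$ and $x\in\partial f^*(p)$. If $s(x)$ is finite, it is the norm of a subgradient, so
$$f(x)\le f(y)+s(x)\|x-y\|\quad\text{for all }y. \tag{3}$$
If $q\in\Omega$, then $f^*$ is bounded near $q$. Hence there are $\kappa,M>0$ with
$$f(x)-\langle q,x\rangle\ge\kappa\|x\|-M\quad\text{for all }x. \tag{4}$$
The left side thus attains its minimum, so every $q\in\Omega$ belongs to some $\partial f(x)$. In particular $\inf s=r_0$.

Fix any dense sequence $(x_k,\rho_k)_{k\ge1}$ in the set $\{(x,\rho):s(x)<\rho\}$ whose terms $\rho_k$ are pairwise distinct. Put $\delta_m=\min_{k\le m}\rho_k$, so that $\delta_m>r_0$ and $\delta_m\to r_0$.

Given $m$, define numbers $\gamma_1,\dots,\gamma_m$ (depending on $m$) in the order of increasing $\rho_k$. Start with $\gamma_k=0$ for the index with $\rho_k=\delta_m$, and continue with
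$$\gamma_k=\max_{p\in D_{\rho_k}}\ \min\{\gamma_j+\langle p,x_k-x_j\rangle:\ j\le m,\ \rho_j<\rho_k\}. \tag{5}$$
Thus $\gamma_k$ is the largest value at $x_k$ of an affine function that has gradient in $D_{\rho_k}$ and lies below the values already assigned. Set
$$v_m(p)=\max_{k\le m}\{\langle p,x_k\rangle-\gamma_k\}. \tag{6}$$
Fix $p_0\in\Omega$. If $v(p)=\lim_m\,[v_m(p)-v_m(p_0)]$ exists in $\mathbb R$ for all $p\in\Omega$, we call
$$\check f(x)=\sup_{p\in\Omega}\{\langle p,x\rangle-v(p)\} \tag{7}$$
the *slope integral*. Its construction uses nothing about $f$ except $s$ and $D$. In dimension three, no such construction can always give $\overline{\mathrm{co}}\,f$ up to a constant.

**Example 1** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $\beta=3/2$, $\omega=e^{2\pi i/3}$ and $\Lambda(t,z)=(\beta t,-\beta z)$. For $n\in\mathbb Z$ and $j=0,1,2$, put
$$a_{n,j}=\Lambda^n(1,\omega^j/2),\qquad b_n=\Lambda^n(1,0).$$
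For $0\le c\le3/17$ define
$$f_c(a_{n,j})=-n,\qquad f_c(b_n)=-n-c\qquad(n\ge0),$$
and $f_c=+\infty$ elsewhere. The domain is closed and discrete, so $f_c$ is lsc. The set $\operatorname{dom}f_c^*$ does not depend on $c$ and contains the open cone $\{(t,z):t+|z|/2<0\}$. We compute the subgradients of least norm.

The affine function $A(t,z)=(28-32t+8\operatorname{Re}z)/17$ satisfies
$$A(a_{0,0})=0,\qquad A(a_{1,1})=A(a_{1,2})=-1,\qquad A(a_{1,0})<-1.$$
Moreover,
$$17A(a_{n,j})\le28-28\beta^n\le-17n\quad(n\ne1),\qquad 17A(b_n)=28-32\beta^n\le-17n-3.$$
To check the last inequality in each case, note that the sequences $28\beta^n-28-17n$ and $32\beta^n-28-17n$ decrease up to $n=1$ and increase afterwards. The first equals $0$ at $n=0$ and $1$ at $n=2$. The second equals $3$ at $n=1$. Hence $\nabla A\in\partial f_c(a_{0,0})$.

Let $w=(1/2,-1/8)$ be the vector from $a_{0,0}$ to the midpoint of $a_{1,1}$ and $a_{1,2}$. Every $p\in\partial f_c(a_{0,0})$ satisfies $\langle p,w\rangle\le-1$, and $\nabla A=-w/\|w\|^2$. So $\nabla A$ is the subgradient of least norm.

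At $b_0$ use the affine function $-c-2(t-1)$. It minorizes $f_c$ because $\beta^n\ge1+n/2$ for all $n\in\mathbb Z$. It agrees with $f_c$ at $b_0$ and $b_1$, and its gradient is parallel to $b_1-b_0$. Its gradient is therefore the subgradient of least norm at $b_0$.

The inequalities above hold for all $n\in\mathbb Z$. They are thus carried to every point of $\operatorname{dom}f_c$ by the similarities $\Lambda$ and $(t,z)\mapsto(t,\omega z)$. Consequently $\operatorname{dom}\partial f_c=\operatorname{dom}f_c$, and *the subgradients of least norm do not depend on $c$*. Yet $\overline{\mathrm{co}}\,f_0-\overline{\mathrm{co}}\,f_c$ equals $0$ at the points $a_{n,j}$ and $c$ at the points $b_n$, for $n\ge0$.

For $d>3$, extend $f_c$ by $+\infty$ outside $\mathbb R^3$. For the functions $\varepsilon f_c$ with $\varepsilon>0$, the lower limit in (1) is $-\varepsilon/\log\beta$.

**Remark** Neither the datum $D(f)$ nor epi-pointedness can be omitted from $(\mathcal Q)$. On the line, the functions $c|x|+\min\{|x|,1\}$, $c>0$, all have slope $0$ at the origin and $+\infty$ elsewhere, while their hulls are $c|x|$. In the plane, the non epi-pointed function of [2, Example 1] and its double have the same subdifferential and the same set $D$, but their hulls do not differ by a constant.

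## 3 Epi-pointed functions in the plane

Our goal is to show that $\check f$ exists and equals $\overline{\mathrm{co}}\,f$ up to a constant when $d\le2$. The first two lemmas hold in every dimension. The proof of the first combines a scaling device familiar from eikonal equations [10] with the exchange of primal and dual points in Toland's duality [16].

**Lemma 2** *Let $\delta>r_0$, and let $h$ be a proper lsc convex function with $\operatorname{dom}h^*\subseteq D$ and $s_h\le s$. If $h\le f$ on $\{s<\delta\}$, then $f^*\le h^*$.*

**Proof** Take $q\in\Omega$ with $\|q\|<\delta$, and take $\lambda\in(0,1)$. Let $R$ be so large that $D_R$ meets $\operatorname{dom}h^*$. Since $f^*$ is continuous on $\Omega$, the function
$$\Psi(p)=f^*(\lambda p+(1-\lambda)q)-\lambda h^*(p)$$
is upper semicontinuous on the compact set $D_R$. Let $p$ be a maximizer of least norm. Put $\bar p=\lambda p+(1-\lambda)q\in\Omega$, and choose $x$ with $\bar p\in\partial f(x)$. There is $p'\in\partial h(x)\subseteq D$ with $\|p'\|\le s(x)\le\|\bar p\|$. By (2) and the Fenchel inequality,
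$$\Psi(p)\le\lambda h(x)+(1-\lambda)\langle q,x\rangle-f(x)\le\Psi(p'). \tag{8}$$
If $s(x)\ge\delta$, then $\|q\|<\|\bar p\|$, which forces $\|\bar p\|<\|p\|$. Then $p'$ would be a maximizer of smaller norm. So $s(x)<\delta$ and $h(x)\le f(x)$, and (8) gives $\Psi(p)\le(1-\lambda)f^*(q)$.

Since $R$ is arbitrarily large, $\Psi\le(1-\lambda)f^*(q)$ on $D$. Letting $\lambda\to1$ and using the lower semicontinuity of $f^*$, we obtain $f^*\le h^*$ on $D$. Outside $D$ both sides are infinite. $\square$

For $\delta\ge\delta_m$, we now run the recursion with correct initial values. We put $\gamma_k=f(x_k)$ if $\rho_k\le\delta$, and use (5) if $\rho_k>\delta$. Let $u_m^\delta$ be the resulting function (6). An index $k\le m$ is *active* at $p$ if it attains the maximum in (6). Then $x_k$ is a subgradient of that function at $p$. Thus, if $j$ is active at $p$ and $k$ is active at $q$ for the same function,
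$$\langle x_j-x_k,p-q\rangle\ge0. \tag{9}$$

**Lemma 3** *The function $u_m^\delta$ and its coefficients have the following properties.*

(i) *$\gamma_k\ge f(x_k)$ for all $k\le m$, and hence $u_m^\delta\le f^*$.*

(ii) *If $r>\delta$ and $p\in D_r$, some index $k$ with $\rho_k<r$ is active at $p$.*

(iii) *Every $k\le m$ is active at some point of $D_{\rho_k}$.*

(iv) *If $\delta>r_0$ is fixed and $m\to\infty$, then $u_m^\delta\to f^*$ on $D$, and $\gamma_k\to f(x_k)$ for each $k$.*

**Proof** Write $L_k(p)=\langle p,x_k\rangle-\gamma_k$, and choose $p_k\in\partial f(x_k)\cap D_{\rho_k}$. Assertion (i) follows by induction, on taking $p=p_k$ in (5).

If $\rho_k>\delta$, formula (5) says that $L_k\le\max\{L_j:\rho_j<\rho_k\}$ on $D_{\rho_k}$, with equality somewhere. So in (ii), the active index with the least $\rho_k$ has $\rho_k<r$. Applying (ii) with $r=\rho_k$ at a point of equality gives (iii) when $\rho_k>\delta$. When $\rho_k\le\delta$, we have $L_k(p_k)=f^*(p_k)$, and (iii) follows from (i).

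We turn to (iv). By induction in (5), each $\gamma_k$ is nonincreasing in $m$. Call its limit $\bar\gamma_k$. Let $U=\sup_m u_m^\delta$ on $D$ and $U=+\infty$ elsewhere. Then $U$ is a proper lsc convex function with $U\le f^*$. Put $h=U^*$.

Fix $k$. For each large $m$, choose a point of $D_{\rho_k}$ at which $k$ is active, and let $p$ be a cluster point of these. Since the continuous functions $u_m^\delta$ increase with $m$, we get $U(p)\le\langle p,x_k\rangle-\bar\gamma_k$. On the other hand, $U\ge\langle\cdot,x_k\rangle-\bar\gamma_k$ everywhere. Hence $h(x_k)=\bar\gamma_k$ and $p\in\partial h(x_k)$, so $s_h(x_k)\le\rho_k$.

Now let $s(x)<\infty$, and approximate $(x,s(x))$ by terms $(x_k,\rho_k)$. The graph of $\partial h$ is closed, so $s_h(x)\le s(x)$. If moreover $s(x)<\delta$, then eventually $\rho_k\le\delta$, and (3) gives
$$h(x_k)=f(x_k)\le f(x)+\rho_k\|x_k-x\|.$$
Thus $h(x)\le f(x)$. Lemma 2 yields $U=f^*$. Therefore $h=\overline{\mathrm{co}}\,f$ and $\bar\gamma_k=f(x_k)$. $\square$

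The function $v_m$ differs from $u_m^{\delta_m}$ by a constant. So $v_m$ also satisfies (ii) and (iii), for every $\delta\ge\delta_m$. We shall compare $v_m$ with $u_m^\delta$ by means of these two properties alone.

**Definition 4** *Let $u^1,u^2$ be two functions of the form (6), with the same points $x_1,\dots,x_m$ and possibly different coefficients. A* crossing *of radius $r$ and width $\|p-q\|$ consists of distinct points $p,q\in D$ of norm $r$ and indices $j,k$ with $\rho_j,\rho_k\le r$, such that $j$ is active for $u^1$ at $p$, $k$ is active for $u^2$ at $q$, and*
$$0\ne x_j-x_k=\mu q-\lambda p\quad\text{for some }\lambda,\mu\ge0. \tag{10}$$

Condition (10) says that the half-lines $x_j+\mathbb R_+p$ and $x_k+\mathbb R_+q$ have different origins and meet. The definition is symmetric under the exchange of $(u^1,p,j)$ and $(u^2,q,k)$.

**Lemma 5** *Let $d=2$, and suppose that $u^1,u^2$ satisfy (ii) and (iii) of Lemma 3. Then every crossing of radius at least $\delta$ has width at most $\operatorname{diam}D_\delta$.*

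**Proof** The main point is to replace a crossing of radius $r>\delta$ by one whose radius is slightly smaller and whose width is no smaller.

Call an index $i$ *early* if $\rho_i<r$. Since $\rho_j\ne\rho_k$, at least one of $j,k$ is early. By symmetry we assume that $j$ is. Choose orthonormal coordinates in which $p=(-a,t)$ and $q=(a,t)$, with $a>0$ and $t\ge0$. Then (10) means that
$$x_j-x_k=c\,(1,\xi_0),\qquad c>0,\quad|\xi_0|\le t/a.$$
For $\xi\in\mathbb R$, put $n_\xi=(\xi,-1)$ and $\ell_i(\xi)=\langle x_i,n_\xi\rangle$. Thus $\ell_j(\xi)-\ell_k(\xi)=c(\xi-\xi_0)$.

Let $\varphi_1$ be the maximum of the affine functions $\ell_i$ over the early indices active for $u^1$ at $p$. Define $\varphi_2$ in the same way for $u^2$ at $q$. Call $\xi$ *admissible at $q$* if $q+\tau n_\xi\in D_r$ for small $\tau>0$. By (ii), for such $\xi$ we have
$$u^2(q+\tau n_\xi)=u^2(q)+\tau\varphi_2(\xi)\quad\text{for small }\tau>0. \tag{11}$$
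In particular $\ell_k(\xi)\le\varphi_2(\xi)$, whether or not $k$ is early. We use the same terminology, and the analogous formula, at $p$.

*Step 1.* By (iii), the index $j$ is active for $u^2$ at some $q'\in D$ with $\|q'\|<r$. The vector $n=q'-q$ satisfies $\langle n,q\rangle<0$. By (9),
$$\langle x_j-x_i,n\rangle\ge0\quad\text{for every }i\text{ active for }u^2\text{ at }q. \tag{12}$$
For $i=k$ this reads $\mu\langle q,n\rangle\ge\lambda\langle p,n\rangle$. It forces $\lambda>0$ and $\langle p,n\rangle\le0$. Hence $\langle p+q,n\rangle<0$. So $t>0$, and $n$ is a positive multiple of some $n_{\xi^+}$. From $\langle n,q\rangle<0$ and (12) we obtain
$$\xi_0\le\xi^+<t/a,\qquad\varphi_2(\xi^+)\le\ell_j(\xi^+).$$
Every $\xi\le\xi^+$ is admissible at $q$, because $n_\xi$ is a nonnegative combination of $q'-q$ and $p-q$.

*Step 2.* For $\xi<\xi_0$ we have $\varphi_2(\xi)\ge\ell_k(\xi)>\ell_j(\xi)$. So $\varphi_2-\ell_j$ has a least zero $\xi_1$, and $\xi_1\in[\xi_0,\xi^+]$. Let $k'$ be an index in the definition of $\varphi_2$ with $\ell_{k'}=\varphi_2$ just to the left of $\xi_1$. Then $\ell_j-\ell_{k'}$ is strictly increasing and vanishes at $\xi_1$. In other words, $x_j-x_{k'}$ is a positive multiple of $(1,\xi_1)$. Thus $(p,q,j,k')$ is a crossing in which $k'$ is early too.

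Apply Step 1 to this crossing, with the roles of the two functions exchanged. We obtain $\xi^-$ such that every $\xi\ge\xi^-$ is admissible at $p$, and
$$-t/a<\xi^-\le\xi_1,\qquad\varphi_1(\xi^-)\le\ell_{k'}(\xi^-)\le\varphi_2(\xi^-).$$

*Step 3.* We have $\varphi_1(\xi_1)\ge\ell_j(\xi_1)=\varphi_2(\xi_1)$. If equality holds, put $(\xi^*,j^*,k^*)=(\xi_1,j,k')$. Otherwise, let $\xi^*<\xi_1$ be the largest zero of $\varphi_1-\varphi_2$ in $[\xi^-,\xi_1]$, and let $j^*,k^*$ be indices realizing $\varphi_1,\varphi_2$ just to the right of $\xi^*$.

In both cases, $j^*$ and $k^*$ are early and realize $\varphi_1(\xi^*)$ and $\varphi_2(\xi^*)$ respectively. The vector $x_{j^*}-x_{k^*}$ is a positive multiple of $(1,\xi^*)$. Finally, $|\xi^*|<t/a$, and $\xi^*$ is admissible at both $p$ and $q$.

*Step 4.* The vector $n_{\xi^*}$ has negative scalar product with both $p$ and $q$. In the orthonormal basis directed by $(1,\xi^*)$ and $-n_{\xi^*}$, we may therefore write $p=p(r)$ and $q=q(r)$, where
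$$p(r')=\bigl(\alpha_1,\sqrt{r'^2-\alpha_1^2}\bigr),\qquad q(r')=\bigl(\alpha_2,\sqrt{r'^2-\alpha_2^2}\bigr),\qquad|\alpha_1|,|\alpha_2|<r.$$
Let $r'<r$ be close to $r$. Then $p(r')$ and $q(r')$ lie in $D$. By (11) and its analogue at $p$, the indices $j^*,k^*$ are active there for $u^1,u^2$ respectively. Since $|\xi^*|<t/a$, the vector $x_{j^*}-x_{k^*}$ is a combination of the independent vectors $q$ and $-p$ with strictly positive coefficients. This persists for $q(r')$ and $-p(r')$. We thus have a crossing of radius $r'$. Its squared width is
$$(\alpha_1-\alpha_2)^2+\frac{(\alpha_1^2-\alpha_2^2)^2}{\bigl(\sqrt{r'^2-\alpha_1^2}+\sqrt{r'^2-\alpha_2^2}\bigr)^2}\ \ge\ \|p-q\|^2.$$

To conclude, suppose there is a crossing of radius $R\ge\delta$ and width $\varepsilon$. The crossings of radius in $[\delta,R]$ and width at least $\varepsilon$ form a compact set. Indeed, there are finitely many pairs $(j,k)$, and the coefficients in (10) are bounded because
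$$2\langle x_j-x_k,q-p\rangle=(\lambda+\mu)\|p-q\|^2.$$
By Steps 1–4, the least radius in this set is $\delta$. Hence $\varepsilon\le\operatorname{diam}D_\delta$. $\square$

We can now prove the main theorem.

**Theorem 6** *Let $d\le2$, and let $f$ be proper, lsc and epi-pointed. Then the slope integral exists, and $\check f=\overline{\mathrm{co}}\,f+f^*(p_0)$.*

**Proof** Let $G$ be the set of $p\in\Omega$ with $\|p\|>r_0$ at which $f^*$ is differentiable and for which there is $K>0$ with
$$\|y-\nabla f^*(p)\|\le K\|b-p\|\quad\text{whenever }b\text{ is near }p\text{ and }y\in\partial f^*(b). \tag{13}$$
A maximal monotone operator is differentiable almost everywhere in the interior of its domain [11]. Hence $G$ has full measure in $\Omega$.

Fix $p\in G$, and put $r=\|p\|$ and $x=\nabla f^*(p)$. For large $m$, choose an index $k_m$ that is active for $v_m$ at $p$ and has $\rho_{k_m}<r$. Write $y_m=y_m(p)=x_{k_m}\in\partial v_m(p)$. We claim that $y_m\to x$.

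If not, then along a subsequence $\|x-y_m\|\ge\eta>0$, and $(x-y_m)/\|x-y_m\|$ tends to a unit vector $e$. There are three cases.

*Case 1: $e=-p/r$.* Choose $b_m\in\partial f(y_m)$ with $\|b_m\|\le r$. By monotonicity, $\langle x-y_m,p-b_m\rangle\ge0$. So every cluster point $b$ of $(b_m)$ satisfies $\langle p,b\rangle\ge r^2$, which forces $b=p$. Then (13) gives $y_m\to x$, a contradiction.

*Case 2: $e=p/r$.* For small $\tau>0$, choose $x'$ with $(1-2\tau)p\in\partial f(x')$. By (13) and the density of the sequence $(x_k,\rho_k)$, there is $k$ with
$$\|x_k-x\|\le3Kr\tau<\eta,\qquad\rho_k\le(1-\tau)r.$$
For $m\ge k$, this index is active for $v_m$ at some $b_m\in D_{\rho_k}$. By (9),
$$\langle x_k-y_m,p\rangle\le\langle x_k-y_m,b_m\rangle\le(1-\tau)r\|x_k-y_m\|.$$
So the angle between $x_k-y_m$ and $p$ is at least $\sqrt{2\tau}$. But its upper limit is at most $\arcsin(3Kr\tau/\eta)$. This is impossible for small $\tau$.

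*Case 3: $e$ is not parallel to $p$.* Then $d=2$. Choose coordinates with $p=(0,r)$ and $e=(e_1,e_2)$, $e_1>0$. Let $p'=(-r\sin\alpha,r\cos\alpha)$. Take $\alpha>0$ so small that:

- $p'\in\Omega$;
- the cone generated by $p$ and $-p'$ contains the ball $B(e,e_1/2)$;
- $\partial f^*(p')\subseteq B(x,\eta e_1/8)$.

Then choose $\delta\in(r_0,r)$ with $\operatorname{diam}D_\delta<\|p-p'\|$.

Let $j_m$ be active for $u_m^\delta$ at $p'$, with $\rho_{j_m}<r$. By Lemma 3(iv), $u_m^\delta\to f^*$ on $\Omega$. So the distance from $x_{j_m}\in\partial u_m^\delta(p')$ to $\partial f^*(p')$ tends to zero [14, Theorem 24.5]. For large $m$ in the subsequence, it follows that
$$\frac{x_{j_m}-y_m}{\|x-y_m\|}\in B(e,e_1/2).$$
Thus $(p',p,j_m,k_m)$ is a crossing for the pair $(u_m^\delta,v_m)$, of width $\|p-p'\|$. This contradicts Lemma 5, and the claim is proved.

Now fix $q_0\in G$. For almost every $p\in G$, almost every point of the segment $[q_0,p]$ lies in $G$. Subdivide such a segment by points $q_0,q_1,\dots,q_n=p$ of $G$. Then
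$$\sum_{i=0}^{n-1}\langle y_m(q_i),q_{i+1}-q_i\rangle\le v_m(p)-v_m(q_0)\le\sum_{i=0}^{n-1}\langle y_m(q_{i+1}),q_{i+1}-q_i\rangle.$$
As $m\to\infty$, the outer terms tend to Riemann sums of the derivative of $f^*$ along the segment. Refining the subdivision gives
$$v_m(p)-v_m(q_0)\to f^*(p)-f^*(q_0).$$
Pointwise convergence of finite convex functions on a dense subset of $\Omega$ extends to $\Omega$ [14, Theorem 10.8]. Hence $v=f^*-f^*(p_0)$. Finally, the supremum defining $f^{**}$ may be restricted to $\Omega$ [14, Corollary 12.2.2], so (7) gives the result. $\square$

**Corollary 7** *Let $d\le2$, and let $f_1,f_2$ be proper, lsc and epi-pointed. If $s_{f_1}=s_{f_2}$ and $D(f_1)=D(f_2)$, then $\overline{\mathrm{co}}\,f_1$ and $\overline{\mathrm{co}}\,f_2$ differ by a constant.*

**Proof** With the same sequence $(x_k,\rho_k)$ and the same $p_0$, the two functions have the same slope integral. $\square$

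Since $D(f)$ is the closure of the range of $\partial f$, both hypotheses follow from $\partial f_1=\partial f_2$. Corollary 7 therefore strengthens [2, Corollary 7] when $d\le2$.

## 4 Sublogarithmic decay

In this section $d$ is arbitrary. We show that the logarithmic decay in Example 1 is the least that allows a counterexample. We read (5) as the equation of a Markov chain, in the spirit of the control interpretation of convex hulls in [12]. The chain plays the role of the subgradient curves in [7], [13].

**Theorem 8** *Let $f_1,f_2$ be proper, lsc and epi-pointed on $\mathbb R^d$, and suppose that both satisfy (1). If $s_{f_1}=s_{f_2}$ and $D(f_1)=D(f_2)$, then $\overline{\mathrm{co}}\,f_1$ and $\overline{\mathrm{co}}\,f_2$ differ by a constant.*

**Proof** Let $f$ be one of the two functions and $g$ the other. Fix $q\in\Omega\setminus\{0\}$. For each $\eta>0$, condition (1) and lower semicontinuity give a constant $M_\eta>0$ with $f(x)\ge-\eta\log(1+\|x\|)-M_\eta$. Together with (4), this yields for $0<\varepsilon<1$
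$$f^*(\varepsilon q)\le M+M_\eta+\sup_{t\ge0}\{\eta\log(1+t)-\varepsilon\kappa t\}\le\eta\log(1/\varepsilon)+C_\eta, \tag{14}$$
where $C_\eta$ does not depend on $\varepsilon$. In particular $r_0=0$.

Consider the coefficients of $u_m^\delta$, built from $f$, and let $\rho_k>\delta$. Write $\sigma$ for support functions. The minimax theorem applied to (5) gives a probability vector $(\pi_{kj})_j$, supported by the indices with $\rho_j<\rho_k$, such that
$$\gamma_k=\sum_j\pi_{kj}\gamma_j+\sigma_{D_{\rho_k}}(z_k),\qquad z_k=x_k-\sum_j\pi_{kj}x_j.$$
The set $\Omega$ meets the open ball of radius $\rho_k$ about the origin. By [14, Corollary 16.4.1], there is therefore $w_k$ with
$$\sigma_{D_{\rho_k}}(z_k)=\rho_k\|w_k\|+\sigma_D(z_k-w_k).$$
Hence, for every $b\in D$,
$$\gamma_k-\langle b,x_k\rangle\ge\sum_j\pi_{kj}\bigl(\gamma_j-\langle b,x_j\rangle\bigr)+(\rho_k-\|b\|)\|w_k\|. \tag{15}$$
We may take $b\in\partial g(x_k)$ with $\|b\|\le\rho_k$. This gives
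$$\gamma_k-g(x_k)\ge\sum_j\pi_{kj}\bigl(\gamma_j-g(x_j)\bigr). \tag{16}$$

Fix an index $l$. For each small $\delta>0$, use Lemma 3(iv) to choose $m\ge l$ with $\delta_m\le\delta$ and $\gamma_l\le f(x_l)+\delta$. Start at $l$ the Markov chain with transition probabilities $\pi_{kj}$, and stop it at the first index with $\rho_k\le\delta$. The numbers $\rho_k$ decrease strictly along it.

For $r\ge\delta$, let $X(r)$ be the point $x_k$ at the first visited index with $\rho_k\le r$. Let $L(r)$ be the expected sum of $\|w_k\|$ over the visited indices with $\rho_k>r$. We sum (15) and (16) along the chain and use Lemma 3(i). Below, $C$ is independent of $\delta$ and $r$.

First, (16) gives
$$\mathbb E\,(f-g)(X(r))\le(f-g)(x_l)+\delta. \tag{17}$$
Next, (15) with $b=q$, together with (4), gives
$$\mathbb E\|X(r)\|\le C\,(1+L(r)). \tag{18}$$
Finally, take $b=\delta q/\|q\|$ in (15) and sum along the whole chain. The expected sum of $(\rho_k-\delta)\|w_k\|$ equals $\int_\delta^\infty L(r)\,dr$. Thus
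$$\int_\delta^\infty L(r)\,dr\le C+f^*(\delta q/\|q\|). \tag{19}$$

Now take any two indices $l_1,l_2$. For $i=1,2$, carry out this construction with $f=f_i$ and $l=l_i$, obtaining $X_i$ and $L_i$. By (14) and (19),
$$\int_\delta^{\sqrt\delta}(L_1+L_2)(r)\,dr=o(\log(1/\delta))\quad\text{as }\delta\to0.$$
Since $\int_\delta^{\sqrt\delta}dr/r=\frac12\log(1/\delta)$, there are radii $r=r(\delta)\in[\delta,\sqrt\delta]$ with $r\,(L_1+L_2)(r)\to0$. By (18), $r\,\mathbb E\|X_i(r)\|\to0$ for $i=1,2$.

By (3), the function $\Delta=f_1-f_2$ is $2r$-Lipschitz on $\{s\le r\}$. This set contains all values of $X_1(r)$ and $X_2(r)$. Using (17) for both chains, we obtain
$$\begin{aligned}\Delta(x_{l_2})-\Delta(x_{l_1})&\le2\delta+\mathbb E\,\Delta(X_2(r))-\mathbb E\,\Delta(X_1(r))\\&\le2\delta+2r\bigl(\mathbb E\|X_1(r)\|+\mathbb E\|X_2(r)\|\bigr)\longrightarrow0.\end{aligned}$$
Since $l_1,l_2$ are arbitrary, $\Delta$ takes one value $c$ at all the points $x_k$.

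By Lemma 3(i) and (iv), $f_i^*=\sup_k\{\langle\cdot,x_k\rangle-f_i(x_k)\}$ on $D$. Hence $f_1^*=f_2^*-c$ everywhere, and $\overline{\mathrm{co}}\,f_1=\overline{\mathrm{co}}\,f_2+c$. $\square$

Theorem 8 is a uniqueness statement. We have proved convergence of the slope integral only for $d\le2$.

## References

[1] Bachir, M., Daniilidis, A. & Penot, J.-P., Lower subdifferentiability and integration, *Set-Valued Anal.* **10** (2002), 89-108.

[2] Benoist, J. & Daniilidis, A., Integration of Fenchel subdifferentials of epi-pointed functions, *SIAM J. Optim.* **12** (2002), 575-582.

[3] Benoist, J. & Hiriart-Urruty, J.-B., What is the subdifferential of the closed convex hull of a function?, *SIAM J. Math. Anal.* **27** (1996), 1661-1679.

[4] Boulmezaoud, T., Cieutat, P. & Daniilidis, A., Gradient flows, second-order gradient systems and convexity, *SIAM J. Optim.* **28** (2018), 2049-2066.

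[5] Correa, R., García, Y. & Hantoute, A., Integration formulas via the Fenchel subdifferential of nonconvex functions, *Nonlinear Anal.* **75** (2012), 1188-1201.

[6] Correa, R., Hantoute, A. & Salas, D., Integration of nonconvex epi-pointed functions in locally convex spaces, *J. Convex Anal.* **23** (2016), 511-530.

[7] Daniilidis, A. & Drusvyatskiy, D., The slope robustly determines convex functions, arXiv:2303.16277 (2023).

[8] Daniilidis, A. & Salas, D., A determination theorem in terms of the metric slope, *Proc. Amer. Math. Soc.* **150** (2022), 4325-4333.

[9] Daniilidis, A., Salas, D. & Tapia-García, S., Determination of (unbounded) convex functions via Crandall-Pazy directions, arXiv:2504.07259 (2025).

[10] Ishii, H., A simple, direct proof of uniqueness for solutions of the Hamilton-Jacobi equations of eikonal type, *Proc. Amer. Math. Soc.* **100** (1987), 247-251.

[11] Mignot, F., Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* **22** (1976), 130-185.

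[12] Oberman, A. & Silvestre, L., The Dirichlet problem for the convex envelope, *Trans. Amer. Math. Soc.* **363** (2011), 5871-5886.

[13] Pérez-Aros, P., Salas, D. & Vilches, E., Determination of convex functions via subgradients of minimal norm, *Math. Program.* **190** (2021), 561-583.

[14] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton NJ (1970).

[15] Thibault, L. & Zagrodny, D., Determining functions by slopes, *Commun. Contemp. Math.*, doi:10.1142/S0219199722500146.

[16] Toland, J.F., Duality in nonconvex optimization, *J. Math. Anal. Appl.* **66** (1978), 399-415.
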